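# The Penalty Method in Convex Programming without Multipliers: All Orders of Convergence in Each Smoothness Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex program with a nonempty bounded optimal set. Some or all of its constraints are replaced by a quadratic penalty with weight $t$, and only the retained constraints are assumed regular. Unless the error in the optimal value eventually vanishes, its upper growth exponent can be written as $-1/(2\nu-1)$. For constraint functions of Hölder smoothness $s>1$, the possible values of $\nu$ are exactly $1$, the even integers, the interval $[s,\infty]$ and, when $k<s<k+1$ with $k$ even, the interval $[k,(s-1)/(s-k)]$. For integer or infinite $s$ we obtain upper and lower estimates with unequal weights, and a criterion of exactness on a ball for power penalties with exponents greater than $1/s$. For $C^\infty$ problems with $\nu<\infty$ we find the leading term of the error.

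This note studies how fast the optimal value of the problem
$$\sup_{x\in M}\,[(c,x)-\Phi(x,K)]$$
approaches that of a convex program as the penalty weights $K_j$ grow. The penalized constraints are not assumed regular, so Lagrange multipliers may fail to exist. The question is which rates are then compatible with convexity and a given degree of smoothness.

When multipliers $u_j$ exist, Eremin [1] bounded the error of the quadratic penalty by $\sum u_j^2/(4K_j)$ and showed that the linear penalty is exact (see also [2]). Without multipliers, square-root behaviour of optimal values has been obtained under directional regularity and second-order conditions [3, 4]. For subanalytic data, the Łojasiewicz inequality gives an exact penalty with an unspecified exponent [5]. Explicit upper estimates follow from error bounds for convex quadratic [6] and convex polynomial [7] systems. The best such bound known to us is that of Yi, Li and Pong [8], whose exponent for $l$ polynomials of degree $d$ in $n$ variables is the worst-case optimal $d^{-\min(l,n)}$. These results need either additional conditions at the solution or a special class of functions.

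Here we use only convexity and smoothness, with no assumption of analyticity or finite type. We determine all orders of convergence in every smoothness class (Theorem 1), and then extend the estimates and the exactness theorem of [1] (Theorems 2–4). Two ideas are borrowed. The subspaces $E_k$ and the principal part of a convex function are due to Schulz [9], who treated $C^\infty$ functions of finite type. The recursion for the cones $T_p$ is in the spirit of facial reduction and of [6, 8]. The step that removes the finite type assumption, and locates the loss caused by fractional smoothness, is assertion 2) of Lemma 1.

## I. The order of a problem

**Problem C.** Maximize $(c,x)$ subject to $f_j(x)\le0$, $j=1,\dots,l$, where the $f_j$ are convex on $R^n$.

A linear equation is written as two inequalities. Divide the indices into a nonempty set $S_0$ and its complement $S$. Put $M=\{x: f_j(x)\le0,\ j\in S\}$ and $a_+=\max(a,0)$.

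**Problem C₁.** Maximize over $M$ the function
$$F(x,K)=(c,x)-\Phi(x,K),\qquad \Phi(x,K)=\sum_{S_0}K_j\,[f_j(x)]_+^2 .$$

We assume throughout:

(A) The optimal set $\widetilde M$ of problem C is nonempty and bounded.

(B) $M$ contains a point at which all nonaffine $f_j$, $j\in S$, are negative.

Condition (B) is void when all constraints are penalized.

A function has *smoothness $s$*, where $1<s<\infty$, if its derivatives of order $q$ are locally Hölder with exponent $s-q$. Here $q$ is the largest integer less than $s$. Smoothness $\infty$ means $C^\infty$. A problem has smoothness $s$ if all its $f_j$ do.

Let $\widetilde m$ be the optimal value of C. Let $\widetilde m+\Delta(K)$ be that of C₁, and let $x(K)$ be any optimal solution of C₁. Clearly $\Delta\ge0$. We write $\Delta(t)$ when all $K_j=t$. The letter $C$ in estimates denotes positive constants, and $\asymp$ means that two quantities have a ratio between such constants.

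We use Hoffman's theorem [10]: the distance to the solution set of a consistent linear system is at most $C$ times the largest residual, with $C$ depending only on the matrix. Project onto the affine constraints of $M$, and then move towards the point in (B). This gives, on bounded sets,
$$\operatorname{dist}(x,M)\le C\max_{j\in S}[f_j(x)]_+ .\tag{1}$$

As in [1], $x(K)$ exists for large $\min K_j$ and approaches $\widetilde M$ as $\min K_j\to\infty$. Indeed, let $U=\{x\in M:\operatorname{dist}(x,\widetilde M)=\eta\}$. The compact sets $\{x\in U:F(x,(t,\dots,t))\ge\widetilde m\}$ decrease in $t$ and have empty intersection. So for large $\min K_j$ the closed convex set $\{x\in M:F\ge\widetilde m\}$, which contains $\widetilde M$, misses $U$. It therefore lies within distance $\eta$ of $\widetilde M$. We fix a closed ball $B$ containing $\widetilde M$ in its interior.

If $\Delta(t)>0$ for all $t$, define the *order* $\nu$ of the problem by
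$$\limsup_{t\to\infty}\frac{\ln\Delta(t)}{\ln t}=-\frac1{2\nu-1}.$$
The proof below shows that $\nu\in[1,\infty]$. The estimate of [1] corresponds to $\nu=1$. Put
$$\Lambda_s=\Big[k,\ \frac{s-1}{s-k}\Big]\quad\text{if }k<s<k+1\text{ for an even }k\ge2,$$
and $\Lambda_s=\varnothing$ otherwise.

**Theorem 1.** *Let $1<s\le\infty$, and consider problems of smoothness $s$ satisfying (A) and (B).*

1) *The order of any such problem belongs to*
$$\{1,2,4,6,\dots\}\ \cup\ \Lambda_s\ \cup\ [s,\infty].\tag{2}$$

2) *If $\nu<s$ and $\nu\notin\Lambda_s$, then $\Delta(t)\asymp t^{-1/(2\nu-1)}$ for large $t$.*

3) *Every element of (2) is the order of such a problem with one constraint and at most two variables.*

**Corollary 1.** For a $C^\infty$ problem, either $\Delta(t)$ is eventually zero, or it satisfies no estimate $O(t^{-\gamma})$ with $\gamma>0$, or it has exactly one of the rates $t^{-1},t^{-1/3},t^{-1/7},t^{-1/11},\dots$

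**Corollary 2.** Every order $\nu\ge2$ occurs in smoothness $s$ if and only if $s\le(3+\sqrt5)/2$.

For $2<s<3$ the latter condition is the inequality $(s-1)/(s-2)\ge s$. The other cases are immediate from (2).

## II. Two lemmas

From now on $k$ denotes an even integer. For $2\le k<s$ put
$$\alpha_k=\min(1,s-k),\qquad \kappa_k=1+\frac{k-1}{\alpha_k}.$$
Thus $\kappa_k=k$ if $k+1\le s$, and $\kappa_k=(s-1)/(s-k)$ otherwise.

**Lemma 1.** *Let $D$ be convex and of finite smoothness $s$, with $D(0)=0$ and $\nabla D(0)=0$. For $0\le k<s$ put*
$$E_k=\{h: D(\tau h)=o(\tau^k)\text{ as }\tau\to0\}.$$
*Then $R^n=E_0\supset E_2\supset\cdots$ are subspaces, and on every ball about the origin:*

1) $D(z)\le C\sum_{2\le k<s}\operatorname{dist}(z,E_k)^k+C|z|^s$;

2) $\operatorname{dist}(z,E_k)^{\kappa_k}\le C\,D(z)$ *for* $2\le k<s$.

*Proof.* We have $D\ge0$. The inequality $2D(h+h')\le D(2h)+D(2h')$ shows that $E_k$ is a subspace. The Taylor polynomial of $D$ restricted to $E_k$ has no terms of degree at most $k$. It has none of the odd degree $k+1$ either, because $D\ge0$. Hence $D(h)\le C|h|^{\min(k+2,s)}$ for bounded $h\in E_k$.

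Write $z=z_2+z_4+\dots+w$, where $z_k\in E_{k-2}\cap E_k^\perp$ and $w$ lies in the last subspace. Jensen's inequality gives
$$D(z)\le C\sum_k|z_k|^k+C|w|^s,\tag{3}$$
which implies 1).

For 2) it suffices to prove $|z_k|^{\kappa_k}\le CD(z)$, since $\kappa_k$ increases with $k$ and $D$ is bounded on the ball. We use induction on $k$. Put $u=z_2+\dots+z_{k-2}$. Since $\kappa_i=i$ for even $i<k$, the induction hypothesis and (3) give $D(-u)\le CD(z)$. Therefore
$$D\big((z-u)/2\big)\le CD(z).$$
Here $(z-u)/2=x+y$, with $x=z_k/2$ and $y\in E_k$ bounded.

We now work within $E_{k-2}$, and write $\alpha=\alpha_k$. There $D=Q+R$, where $Q$ is a form of degree $k$ and $|\nabla R(h)|\le C|h|^{k-1+\alpha}$. The form $Q(h)=\lim\tau^{-k}D(\tau h)$ is convex and nonnegative, and its zero set is $E_k$. A finite convex function vanishing on a subspace is invariant under translations by that subspace. Thus $(\nabla Q,y)\equiv0$. Also $Q(x)\ge c_0|x|^k$ with $c_0>0$.

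For $0<\lambda\le1/2$, the tangent plane at $\lambda x$ gives
$$D(x+y)\ge\big(\nabla D(\lambda x),(1-\lambda)x+y\big)\ge(\lambda|x|)^{k-1}\big(c_0|x|-C(\lambda|x|)^{\alpha}\big).$$
Choose $\lambda|x|=\delta|x|^{1/\alpha}$ with a small constant $\delta$. This is permissible because $x$ is bounded and $\alpha\le1$. The right side is then a positive multiple of $|x|^{\kappa_k}$. The lemma is proved.

For $C^\infty$ functions the lemma applies with every finite $s$, so that 2) holds for all $k$ with $\kappa_k=k$.

Fix $\tilde x\in\widetilde M$ and let $I=\{j:f_j(\tilde x)=0\}$. For $j\in I$ put
$$a_j=\nabla f_j(\tilde x),\qquad D_j(z)=f_j(\tilde x+z)-(a_j,z),$$
and let $E_{jk}$ be the subspaces belonging to $D_j$.

Consider vectors $N=(N_j)_{j\in S_0}$ of nonnegative integers such that $N^*=\max\{1,\max N_j\}<s$. Set $N_j=N^*$ for $j\in S$, and $Z_p=\varnothing$ for $p>N^*$. For $p=N^*,N^*-1,\dots,1$ define successively
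$$T_p=\{h:\ (a_j,h)\le0\text{ if }j\in I,\ N_j\ge p;\quad h\in E_{jk}\text{ if }k\ge2,\ j\in Z_{kp}\},$$
$$Z_p=\{j\in I:\ N_j\ge p,\ \ (a_j,h)=0\text{ for all }h\in T_p\}.$$
The $T_p$ are polyhedral cones, determined by the derivatives at $\tilde x$ of order at most $N^*$. We call $N$ *admissible* if $(c,h)\le0$ on $T_1$. By Farkas' lemma, $(1,\dots,1)$ is admissible exactly when Lagrange multipliers exist.

The cone $T_1$ depends only on the sets $\{j:N_j\ge p\}$ with $p=1$ or $p$ even. Consequently:

$(*)$ *Lowering all odd entries $N_j\ge3$ by one does not affect admissibility.*

**Lemma 2.**

1) *Let $N$ be admissible. Suppose that $x\in M\cap B$, $0\le g\le1$, and $f_j(x)\le g^{N_j}$ for all $j\in S_0$ with $N_j>0$. Then*
$$(c,x)-\widetilde m\le Cg.$$
*In the exceptional case where $N^*=k$ is even and $k>s-1$, the right side is to be replaced by $Cg^{k/\kappa_k}$.*

2) *Let $N$ be inadmissible. Then for all small $g>0$ there are points $x_g\in M\cap B$ such that*
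$$(c,x_g)-\widetilde m\ge g/C,\qquad f_j(x_g)\le Cg^{\min(N_j+1,\,s)}\quad(j\in S_0).$$

*Proof of 1).* Put $z=x-\tilde x$. We show by descending induction on $p$ that
$$\operatorname{dist}(z,T_p)\le Cg^p,\qquad D_j(z)\le Cg^p\quad(j\in Z_p).$$
If $j\in I$ and $N_j\ge p$, then $(a_j,z)\le f_j(x)\le g^p$. If $j\in Z_{kp}$, then Lemma 1 and the induction hypothesis give
$$\operatorname{dist}(z,E_{jk})\le CD_j(z)^{1/k}\le Cg^p.$$
Hoffman's theorem now bounds $\operatorname{dist}(z,T_p)$. For $j\in Z_p$ it follows that $|(a_j,z)|\le Cg^p$, and so $D_j(z)=f_j(x)-(a_j,z)\le Cg^p$.

At $p=1$, admissibility gives $(c,z)\le Cg$. In the exceptional case the subspaces $E_{jk}$ with $k=N^*$ occur only in $T_1$. Their distance from $z$ is at most $Cg^{k/\kappa_k}$, which gives the modified bound.

*Proof of 2).* Put $r=\min(N^*+1,s)>1$. Choose $h_p$ in the relative interior of $T_p$, with $(c,h_1)>0$, and set
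$$z=\delta\sum_{p=1}^{N^*}g^ph_p .$$
The constant $\delta\in(0,1)$ will be fixed first, and $g$ is then taken small.

Let $j\in I$, and let $\omega\ge1$ be the least integer with $j\notin Z_\omega$. Then $\omega\le N_j+1$, and $(a_j,h_p)=0$ for $p<\omega$. If $kp<\omega$, then $h_p\in E_{jk}$. Hence $\operatorname{dist}(z,E_{jk})\le C\delta g^{\omega/k}$. Lemma 1, applied with smoothness $r$, gives
$$D_j(z)\le C\delta^2g^\omega+Cg^r,$$
with $C$ independent of $\delta$.

If $\omega=N_j+1$, we obtain $f_j(\tilde x+z)\le Cg^{N_j+1}+Cg^r$.

If $\omega\le N_j$, the form $(a_j,\cdot)$ is nonpositive and not identically zero on $T_\omega$. Thus $(a_j,h_\omega)<0$, and for small $\delta$ and $g$
$$f_j(\tilde x+z)\le\delta g^\omega\big[(a_j,h_\omega)+C\delta+Cg\big]+Cg^r\le Cg^r.$$

The constraints with $j\notin I$ remain satisfied. Those with $j\in S$ are therefore violated by at most $Cg^r$. By (1), the projection $x_g$ of $\tilde x+z$ onto $M$ differs from it by $O(g^r)$. Since $(c,z)=\delta(c,h_1)g+O(g^2)$ and $r>1$, this point has the required properties. The lemma is proved.

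## III. Proof of Theorem 1

Put $\varepsilon(x)=\max_{S_0}[f_j(x)]_+$, and let $\mu\ge1$. We use two elementary implications.

If $(c,x)-\widetilde m\le C\varepsilon(x)^{1/\mu}$ for $x\in M\cap B$ with $\varepsilon(x)\le1$, then for large $t$
$$\Delta(t)\le\max_{\varepsilon\ge0}\,(C\varepsilon^{1/\mu}-t\varepsilon^2)\le C't^{-1/(2\mu-1)}.\tag{4}$$

If there are points $x_g\in M$ with $(c,x_g)-\widetilde m\ge g/C$ and $\varepsilon(x_g)\le Cg^\mu$ for all small $g$, take $g$ to be a small multiple of $t^{-1/(2\mu-1)}$. This gives
$$\Delta(t)\ge t^{-1/(2\mu-1)}/C'.\tag{5}$$

Let $n_0$ be the least integer in $[0,s)$ for which $(n_0,\dots,n_0)$ is admissible.

- If there is no such integer, Lemma 2 and (5) give $\nu\ge s$.
- If $n_0=0$, Lemma 2 with $g=0$ gives $\Delta(t)=0$ for large $t$.
- Otherwise $n_0$ is $1$ or even, by $(*)$. The vector $(n_0-1,\dots,n_0-1)$ is inadmissible, so (5) holds with $\mu=n_0$. Also (4) holds with $\mu=n_0$, unless $n_0=k>s-1$ is even. In that case it holds with $\mu=\kappa_k$, and $\nu\in\Lambda_s$.

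This proves 1) and 2).

For 3), first maximize $x\in R$ subject to $f(x)\le0$. The function $f=x$ gives $\nu=1$. The function $f=|x|^\nu$ gives each even order and each finite $\nu\ge s$. A convex $C^\infty$ function that is flat at $0$ and positive elsewhere gives $\nu=\infty$.

It remains to realize $\Lambda_s\setminus\{k\}$. For each $\alpha\in(0,1)$ we construct a problem of smoothness $k+\alpha$ and order $\kappa=1+(k-1)/\alpha$. The values $\alpha\in[s-k,1)$ then give the whole interval.

Write $z=(x,y)\in R^2$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ for $|z|\le2$ and to $0$ for $|z|\ge3$. Let $\Theta(z)=\theta(|z|)$, where $\theta\in C^\infty$ vanishes on $[0,1]$, and $\theta''$ is positive on $(1,4)$ and zero elsewhere. Then $\Theta$ is convex, all its derivatives of positive order are bounded, and its Hessian is positive definite for $2\le|z|\le3$. For $i\ge1$ put
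$$p_i=2^{-(i+1)!},\qquad \beta_i=p_i^\alpha/i^2,\qquad Q_i(z)=(x-\beta_iy)^k .$$
With a constant $L>0$ to be chosen, define
$$D=Q_1+\sum_{i\ge1}\psi_i,\qquad \psi_i(z)=\chi(z/p_i)\,(Q_{i+1}-Q_i)(z)+L\beta_ip_i^k\,\Theta(z/p_i).$$

*Smoothness.* The form $Q_{i+1}-Q_i$ has coefficients $O(\beta_i)$. Thus $\psi_i(0)=0$, and the derivatives of $\psi_i$ of order $m$ are $O(\beta_ip_i^{k-m})$ uniformly, for $1\le m\le k+1$. The $\alpha$-Hölder seminorm of the $k$-th derivatives is therefore $O(\beta_ip_i^{-\alpha})=O(i^{-2})$. So the series converges locally in $C^k$, and $D$ has smoothness $k+\alpha$.

*Convexity.* Consider a partial sum and omit its $\Theta$-terms. Outside the disjoint annuli $2p_i\le|z|\le3p_i$, what remains coincides locally with one of the convex forms $Q_i$. On the $i$-th annulus it equals $Q_i+\chi(z/p_i)(Q_{i+1}-Q_i)$. This is nonnegative, and its Hessian differs from that of $Q_i$ by $O(\beta_ip_i^{k-2})$. For large $L$, independent of $i$, the $i$-th $\Theta$-term compensates for this difference. Hence all partial sums are convex, and so is $D$. Moreover $D(0)=0$, and $D>0$ elsewhere.

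*The order.* Maximize $x$ subject to $D(z)\le0$. The optimal set is $\{0\}$. Near the origin the $m$-th partial sum equals $Q_{m+1}$, so the Taylor polynomial of $D$ of degree $k$ is $x^k$. Lemma 1 gives $|x|^\kappa\le CD(z)$ on $B$, and (4) gives $\nu\le\kappa$.

For $i\ge2$ take $y_i=p_{i-1}/2$ and $x_i=\beta_iy_i$. The point $(x_i,y_i)$ has norm between $3p_i$ and $p_{i-1}$, and $Q_i$ vanishes there. Only the $\Theta$-terms with index at least $i$ contribute to $D$. Hence
$$D(x_i,y_i)\le\varepsilon_i:=Cp_i^{\,k-1+\alpha}.$$
Since $x_i=p_i^{\alpha+o(1)}$, we have $\varepsilon_i=x_i^{\kappa+o(1)}$. For $t_i=x_i/(2\varepsilon_i^2)\to\infty$ we obtain
$$\Delta(t_i)\ge x_i/2=t_i^{-1/(2\kappa-1)+o(1)}.$$
Thus $\nu=\kappa$, and Theorem 1 is proved.

## IV. Unequal weights

In this section and the next, $s\ge2$ is an integer or $\infty$. The exceptional case of Lemma 2 then does not arise.

The two conclusions of that lemma exclude each other: apply 1) to $x_g$, with $g$ replaced by $Cg^{1+1/N^*}$. Hence admissibility does not depend on the choice of $\tilde x$.

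Let $\mathcal N$ be the set of componentwise minimal admissible vectors. It is finite, as is every antichain of nonnegative integer vectors (Dickson's lemma). By $(*)$, the entries of its elements are $1$ or even. Put
$$G(K)=\min_{N\in\mathcal N}\ \max_{j\in S_0:\,N_j>0}K_j^{-1/(2N_j-1)},$$
where an empty maximum is $0$ and an empty minimum is $1$. Let $K_{\min}$ and $K_{\max}$ be the extreme weights.

**Theorem 2.** *Let $r$ be an integer with $2\le r\le s$. For all $K$ with $K_{\min}$ sufficiently large:*

1) $C^{-1}\min\{G(K),K_{\max}^{-1/(2r-1)}\}\le\Delta(K)\le CG(K)$;

2) $[f_j(x(K))]_+\le C\sqrt{G(K)/K_j}$ *for* $j\in S_0$;

3) $0\le(c,x(K))-\widetilde m\le CG(K)$;

4) *if $s=\infty$ and $\mathcal N\ne\varnothing$, then $\Delta(K)\asymp G(K)$ in each region $K_{\max}\le K_{\min}^b$, with constants depending on $b$.*

*Proof.* For $x=x(K)$ we have
$$(c,x)-\widetilde m=\Delta(K)+\Phi(x,K).$$
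So 2) and the upper bound in 1) follow from 3). Assertion 3) is trivial if $\mathcal N=\varnothing$.

Let $N\in\mathcal N$ and put $g=\max_{N_j>0}[f_j(x)]_+^{1/N_j}$. For large $K_{\min}$ we have $g\le1$, and Lemma 2 gives $(c,x)-\widetilde m\le Cg$. If $g>0$ and $j$ attains the maximum, then
$$K_jg^{2N_j}\le\Phi(x,K)\le Cg.$$
Hence $g\le CK_j^{-1/(2N_j-1)}$. Minimizing over $N$ proves 3).

For the lower bound put $g=\frac12\min\{G(K),K_{\max}^{-1/(2r-1)}\}$. We may assume $g>0$. Let $N_j$ be the largest $p\in\{1,\dots,r-1\}$ with $K_j^{-1/(2p-1)}\le g$, and let $N_j=0$ if there is none.

This vector is inadmissible, since otherwise a minimal admissible vector below it would give $G(K)\le g$. By construction $K_jg^{2N_j+1}<1$. Only finitely many vectors $N$ can occur, so Lemma 2 supplies, with uniform constants, a point $x_g$ such that
$$(c,x_g)-\widetilde m\ge g/C,\qquad \Phi(x_g,K)\le Cg .$$
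By convexity, for $0<\lambda<1$,
$$F\big(\tilde x+\lambda(x_g-\tilde x),K\big)-\widetilde m\ge\lambda g/C-C\lambda^2g .$$
A small fixed $\lambda$ proves 1).

Finally, 4) follows from 1) by taking $r$ large. The theorem is proved.

If multipliers $u_j$ exist, the indicator vector of $\{j\in S_0:u_j>0\}$ is admissible. The upper bound in 1) then recovers that of [1] up to a constant. The constraint $|x|^s\le0$ shows that the term containing $K_{\max}$ cannot be omitted for finite $s$.

As an example, maximize $x_2$ subject to the penalized constraints $x_1^4\le0$, $x_2^2-x_1\le0$, $x_2^6\le0$. Here $\mathcal N=\{(8,2,0),(0,0,6)\}$ and
$$G(K)=\min\{\max(K_1^{-1/15},K_2^{-1/3}),\,K_3^{-1/11}\}.$$

## V. Exact penalties

**Problem C₂.** Maximize $(c,x)-\sum_{S_0}K_j[f_j(x)]_+^{\theta_j}$ over $M\cap B$, where $\theta_j>1/s$ (with $1/\infty=0$).

**Theorem 3.** *Let $s\ge2$ be an integer or $\infty$, and put $N_j=\lfloor1/\theta_j\rfloor$.*

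1) *If $N$ is admissible, then C and C₂ have the same optimal value and the same optimal set for all large $K_{\min}$.*

2) *If $N$ is inadmissible, then the optimal value of C₂ exceeds $\widetilde m$ for every $K$.*

*Proof.* Let $N$ be admissible. For $x\in M\cap B$ put $g=\max_{S_0}[f_j(x)]_+^{\theta_j}$. If $g\le1$, then $f_j(x)\le g^{1/\theta_j}\le g^{N_j}$, and Lemma 2 gives $(c,x)-\widetilde m\le Cg$. If $g>1$, the same bound follows from the boundedness of $B$. For $K_{\min}>C$, every infeasible point therefore has penalized value less than $\widetilde m$. This proves 1).

If $N$ is inadmissible, the penalty at $x_g$ is $o(g)$, because $(N_j+1)\theta_j>1$. The gain in the objective is at least $g/C$. This proves 2).

## VI. The leading term for $C^\infty$ problems

**Lemma 3.** *Let $D$ in Lemma 1 be $C^\infty$. Choose an even $d\ge2$ with $E_d=E_\infty:=\bigcap E_k$. There is a convex polynomial $P$, invariant under translations by $E_\infty$, such that:*

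1) $P(z)\asymp\rho(z):=\sum_{k\le d}|z_k|^k$, *so that $P$ and $D$ have the same subspaces $E_k$;*

2) *for each $\lambda\in(0,1)$ and each $r$, the following hold near the origin:*
$$P(\lambda z)\le\lambda D(z),\qquad D(\lambda z)\le\lambda P(z)+|z|^r .$$

*Proof.* Write $z=x+w$ with $x\perp E_\infty$ and $w\in E_\infty$. Give the coordinates of $z_k$ weight $1/k$, and put $\delta_\tau x=\sum\tau^{1/k}z_k$. Lemma 1 and (3) give $D(x)\asymp\rho(x)$ for bounded $x$.

Suppose a smooth function of $x$ is $O(\rho^{1-1/r})$ for all $r$. Evaluating it at $\delta_\tau x$ as $\tau\to0$ shows that its Taylor series has no monomials of weight less than $1$. The function is therefore its part of weight $1$, which is $O(\rho)$, plus $o(\rho)$.

Let $P(x)$ be the part of weight $1$ of $D(x)$, and put $P(x+w)=P(x)$. Then $P(x)=\lim\tau^{-1}D(\delta_\tau x)$. Thus $P$ is convex, satisfies 1), and $D(x)=(1+o(1))P(x)$. Up to this point the construction is that of [9].

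Let $e\in E_\infty$ be a unit vector. For $r\ge d$ and $0<\tau\le1$, convexity and Lemma 1 give
$$\pm\tau\,\partial_eD(x)\le D(x\pm\tau e)\le C_r(\rho(x)+\tau^r).$$
Taking $\tau=\rho^{1/r}$ gives $\partial_eD(x)=O(\rho^{1-1/r})$ for all $r$. By the preceding observation, $\partial_eD(x)=O(\rho)$. Applying this to a basis of $E_\infty$, we get
$$D(x+w)\ge D(x)-C\rho(x)|w|=(1-o(1))P(z).$$

In the other direction,
$$D(x+w)\le(1-\sigma)D\Big(\frac{x}{1-\sigma}\Big)+\sigma D\Big(\frac w\sigma\Big).$$
The last term is $O(|w|^r)$ for all $r$. Also $P(x/(1-\sigma))\le(1+C\sigma)P(x)$ for small $\sigma$, because each monomial of $P$ is $O(\rho)$. Thus, for any $\eta>0$ and any $r$, near the origin
$$P\le(1+\eta)D,\qquad D\le(1+\eta)P+|z|^r.\tag{6}$$

If $x\ne0$, then $P(\lambda x)<\lambda P(x)$. Otherwise the convex function $\tau\mapsto P(\tau x)$ would be linear on $[0,1]$, contrary to $\nabla P(0)=0$ and $P(x)>0$. The ratio $P(\lambda x)/P(x)$ is invariant under $\delta_\tau$. Compactness of $\{\rho=1\}$ therefore gives $P(\lambda z)\le\lambda'P(z)$ for all $z$, with some $\lambda'<\lambda$. Choosing $(1+\eta)\lambda'\le\lambda$ in (6) proves 2). The lemma is proved.

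For $\tilde x\in\widetilde M$ let $P_j$ be the polynomial belonging to $D_j$, and put $\varphi_j(z)=(a_j,z)+P_j(z)$. Define a polynomial model of C₁ by
$$\Gamma_{\tilde x}(K)=\max\Big\{(c,z)-\sum_{I\cap S_0}K_j[\varphi_j(z)]_+^2:\ \ |z|\le1,\ \ \varphi_j(z)\le0\ (j\in I\cap S)\Big\}.$$

**Theorem 4.** *Let the problem be $C^\infty$ and of finite order $\nu$. Let $K_j(t)=b_jt^{e_j}$, with $b_j>0$ and positive integers $e_j$, and put*
$$\gamma=\max_{N\in\mathcal N}\ \min_{j\in S_0:\,N_j>0}\frac{e_j}{2N_j-1}.$$
*Then, as $t\to\infty$:*

1) *the limit $A(\tilde x)=\lim t^\gamma\Gamma_{\tilde x}(K(t))$ exists for every $\tilde x\in\widetilde M$, and*
$$t^\gamma\Delta(K(t))\to A^*:=\max_{\widetilde M}A\in(0,\infty);$$

2) *every limit point of $x(K(t))$ maximizes $A$ on $\widetilde M$;*

3) *if all $e_j=1$, then at $x=x(K(t))$*
$$\Phi(x,K)\sim\frac{\Delta(K)}{2\nu-1},\qquad (c,x)-\widetilde m\sim2\nu\,\Phi(x,K).$$

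*Proof.* By Section III, $\mathcal N\ne\varnothing$ and $0\notin\mathcal N$. Theorem 2 gives $\Delta\asymp G\asymp t^{-\gamma}$.

*Lower bound for $\Delta$.* Fix $\tilde x$, and let $z$ solve the model problem. Put $\varepsilon_j=[\varphi_j(z)]_+$; these numbers tend to zero. The model has the same cones $T_p$ as the original problem. The proof of assertion 1) of Lemma 2 uses neither (A) nor (B), so it applies to the model on the unit ball. Arguing as for assertion 3) of Theorem 2, we obtain
$$0\le\Gamma_{\tilde x}\le(c,z)\le v:=Ct^{-\gamma}.$$
The function $t^\gamma\Gamma_{\tilde x}(K(t))$ is thus bounded. It is semialgebraic, since $\gamma$ is rational, and hence eventually monotone [11]. So $A(\tilde x)$ exists.

Next we replace $z$ by a point whose norm is bounded by a negative power of $t$. Put $\sigma_j=\varepsilon_j-(a_j,z)\ge P_j(z)$, and take $d$ common to all $j\in I$. For $v<1$ the intervals $(\xi^d,\xi]$ with $\xi=v^{1/d^i}$, $i=1,\dots,l+1$, are disjoint. Choose one that contains no $\sigma_j$. Consider the following linear system in $z'$:
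$$(c,z')=(c,z);\qquad (a_j,z')\le\varepsilon_j-\min(\sigma_j,\xi)\quad(j\in I);\qquad z'-z\in E_{jd}\ \text{ if }\sigma_j\le\xi^d .$$
It has the solution $z$. Its residuals at the origin are at most $C\xi$, because $v\le\xi$ and $\operatorname{dist}(z,E_{jd})\le CP_j(z)^{1/d}$. Only finitely many matrices occur, so Hoffman's theorem gives a solution with
$$|z'|\le C\xi\le Ct^{-\gamma/d^{l+1}}.$$

If $\sigma_j\le\xi^d$, then $P_j(z')=P_j(z)\le\sigma_j$. If $\sigma_j>\xi$, then $P_j(z')\le C\xi^2\le\xi$ for large $t$. In both cases $\varphi_j(z')\le\varepsilon_j$.

Fix $\lambda\in(0,1)$. By Lemma 3,
$$f_j(\tilde x+\lambda z')\le\lambda\varepsilon_j+|z'|^r\qquad(j\in I)$$
for any fixed $r$ and large $t$. The other constraints hold strictly. Project this point onto $M$ using (1), and choose $r$ large. Since the weights grow polynomially, we obtain $\Delta\ge\lambda\Gamma_{\tilde x}-o(t^{-\gamma})$. Letting $\lambda\to1$ gives
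$$\liminf t^\gamma\Delta\ge A(\tilde x)\qquad\text{for all }\tilde x\in\widetilde M.\tag{7}$$

*Upper bound for $\Delta$.* Suppose that $x(K(t))\to\bar x\in\widetilde M$ along a sequence $t\to\infty$. Put $z=x(K(t))-\bar x$ and use the model at $\bar x$. By Lemma 3, eventually $\varphi_j(\lambda z)\le\lambda f_j(x(K(t)))$. Thus $\lambda z$ is feasible in the model, and
$$\Gamma_{\bar x}\ge\lambda(c,z)-\lambda^2\Phi\ge\lambda\Delta.$$
Hence $\limsup t^\gamma\Delta\le A(\bar x)$ along this sequence. Every sequence $t\to\infty$ has such a subsequence. Together with (7), this proves 1) and 2).

For 3), we have $\gamma=1/(2\nu-1)$, since fixed factors in the weights do not change the order. For every $\mu>0$,
$$\Delta(K(\mu t))\ge\Delta(K(t))-(\mu-1)\,\Phi\big(x(K(t)),K(t)\big).$$
The quantity $t^\gamma\Phi$ is bounded by Theorem 2. Each of its limit points $\phi$ satisfies
$$A^*\mu^{-\gamma}\ge A^*-(\mu-1)\phi,$$
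with equality at $\mu=1$. Differentiating at $\mu=1$ gives $\phi=\gamma A^*$. It remains to use $(c,x)-\widetilde m=\Delta+\Phi$. The theorem is proved.

**Remark.** The function $A$ need not be constant. Let $\psi$ be a convex $C^\infty$ function on $R^2$ that equals $|x|$ outside the unit disc. Maximize $x_1$, penalizing $\psi(x)-x_2\le0$ with weight $t$ and retaining $2\le x_2\le3$. Then $\widetilde M=\{0\}\times[2,3]$, $P(z)=z_1^2/(2x_2)$ and $A=\frac34x_2^{2/3}$. The penalty solutions therefore converge to $(0,3)$.

The constants in Theorems 1–3 depend on the problem and are not computed here. No rate is asserted for the distance from $x(K)$ to $\widetilde M$.
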